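# Team-maxmin equilibrium above value 1/m: efficiency bounds and the two-team duality gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $n-1$ players with $m$ actions each faces an adversary with $k$ actions, and payoffs lie in $[0,1]$. The Price of Uncorrelation is the ratio between what the team can guarantee with correlated strategies and with independent ones. Basilico, Celli, De Nittis and Gatti proved that its worst case is $m^{n-2}$. We show that correlated value $1/m$ is the threshold above which this bound can be improved. For correlated values in $[1/m+\delta,\,1-\delta]$, the worst case is
$$\Theta(1)\,D^{-\Theta(1)}\Big(\frac1m+\frac{\Theta(1)}{\ln k}\Big)^{-(n-2)},\qquad D=\min\Big\{n-1,\;1+\frac{\ln k}{m}\Big\},$$
where the hidden constants depend only on $\delta>0$. For values in $[1/2+\delta,\,1-\delta]$ the power of $D$ is $D^{-1}$, so the worst case over all $k$ is $\Theta(m^{n-2}/n)$. The upper bounds are achieved in randomized polynomial time. We also prove that the largest duality gap between two teams of $t\ge2$ players with $m\ge3$ actions each is $1-m^{-t}(1+\sqrt{m/t})^{\Theta(t)}$, with absolute constants. This determines the order of the error term in a theorem of Schulman and Vazirani.

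## 1 Introduction

Agents with a common goal can often agree on a plan without being able to share random choices when they carry it out. Against an adversary, their best plan is the Team-maxmin equilibrium of von Stengel and Koller (1997). A basic question is how much they lose compared with a team that has a correlating device.

Basilico et al. (2017) call this ratio the Price of Uncorrelation (PoU). Their main theorem turns a correlated strategy into independent strategies at a loss of at most $m^{n-2}$, and they give a game that attains this loss. In that game, even a correlated team wins only with probability $1/m$. Later work studies the loss in extensive-form games (Celli and Gatti 2018) and in congestion games (Orzech and Rinard 2023). For computational questions, see Hansen et al. (2008) and Anagnostides et al. (2026).

The closest work on games with larger values is by Schulman and Vazirani (2019), who let two teams of $t$ players face each other. With payoffs rescaled to $[0,1]$, they show that the largest duality gap is $1-\Delta$, where $\Delta=2^{1-t}$ for $m=2$ and $\Delta=m^{-(1-o(1))t}$ for $m>2$. The only earlier lower bound on $\Delta$ that we know is $m^{1-t}$, which corresponds to the bound of Basilico et al.

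**Original contributions.** First, we improve the bound $m^{n-2}$ for games whose correlated value exceeds $1/m$ by a constant. The base $m$ becomes $(1/m+\Omega(1/\ln k))^{-1}$, and a power of $n$ is saved however large $k$ is. Second, for values bounded away from 1, we construct games that match these bounds up to the constants displayed in the abstract. We also show that the two thresholds in our bounds, $1/m$ and $1/2$, cannot be lowered. Third, for fixed $m\ge3$ we prove that the $o(1)$ term of Schulman and Vazirani is $\Theta(1/\sqrt t)$. Thus the bound $\Delta\ge m^{1-t}$, which is exact for two actions, is too small by a factor $e^{\Theta(\sqrt t)}$ for every fixed larger number of actions. The proofs are in the Appendices.

## 2 Preliminaries

There are $t=n-1\ge2$ teammates, each with action set $[m]=\{1,\dots,m\}$, and an adversary with action set $[k]$, where $m,k\ge2$. The team's utility is $U:[m]^t\times[k]\to[0,1]$, extended to distributions by expectation.

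A *correlated strategy* is a distribution $p$ on $[m]^t$. Its marginals are denoted by $p_j$, and it guarantees $\operatorname{val}(p)=\min_yU(p,y)$. A *product strategy* has the form $q(x)=\prod_jq_j(x_j)$. The Correlated-team maxmin value $v_C$ and the Team-maxmin value $v_M$ are the maxima of $\operatorname{val}$ over correlated and product strategies, respectively. For $v_C>0$, let $\mathrm{PoU}=v_C/v_M$. Throughout,
$$D=\min\{t,\;1+(\ln k)/m\}.$$

We recall the argument of Basilico et al. Let one teammate, the *pivot*, play her marginal of $p$, and let the others play uniformly. Then $q(x)\ge m^{1-t}p(x)$ for all $x$, so for every $k$
$$v_M\ge m^{1-t}v_C. \tag{1}$$
Their tight example has $k=m$ and pays 1 exactly when all $n$ actions coincide. It has $v_C=1/m$. By scaling payoffs and duplicating adversary actions, (1) is tight at every value $v_C\le1/m$ and every $k\ge m$.

In a *two-team game*, the adversary is replaced by a second team of $t$ players with $m$ actions each, whose utility is $1-U$. Let $v_1,v_2$ be the Team-maxmin values of the two teams. The *duality gap* is
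$$\min_{q'}\max_qU(q,q')-\max_q\min_{q'}U(q,q')=1-v_1-v_2,$$
where $q,q'$ range over product strategies. Let $\Delta(t,m)$ be the minimum of $v_1+v_2$ over all such games. In the normalization of Schulman and Vazirani, the largest gap is $2(1-\Delta(t,m))$.

## 3 Team-maxmin and Correlated-team maxmin values

We begin with a lower bound on the worst-case PoU.

**Theorem 1.** *For every $\delta\in(0,1)$ there is $C>0$ such that, for all $n\ge3$, $m,k\ge2$ and $0<v\le1-\delta$, some game has $v_C=v$ and*
$$\mathrm{PoU}\ \ge\ \frac1{CD}\Big(\frac1m+\frac C{\ln k}\Big)^{-(n-2)}.$$

Our main result is an upper bound of the same form.

**Theorem 2.** *For every $\delta\in(0,1)$ there is $c>0$ such that every game with $v_C\ge1/m+\delta$ satisfies*
$$\frac1{\mathrm{PoU}}\ \ge\ v_M\ \ge\ c\,D^{\gamma}\Big(\frac1m+\frac c{\ln k}\Big)^{n-2}$$
*with $\gamma=c$. If $v_C\ge1/2+\delta$, the same holds with $\gamma=1$. For fixed $\delta$, a product strategy with this guarantee can be found with probability at least $1/2$ in time polynomial in the size of the payoff table.*

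The table lists some consequences for the worst case among games with $v_C=v\le1-\delta$. Hidden constants depend only on $\delta$.

| Correlated value | Adversary | Worst-case PoU |
|---|---|---|
| $v\le1/m$ | $k\ge m$ | $m^{n-2}$ (Basilico et al.) |
| $v\ge1/m+\delta$ | $k=m$ | $(\Theta(\ln m))^{n-2}$ |
| $v\ge1/m+\delta$ | $m\le\ln k\le tm/\ln t$ | $\Theta(1)\,m^{n-2}e^{-\Theta(nm/\ln k)}$ |
| $v\ge1/2+\delta$ | unrestricted $k$ | $\Theta(m^{n-2}/n)$ |

The first row shows that the threshold $1/m$ cannot be lowered. The next theorem does the same for the threshold $1/2$: below it, the full factor $n$ in the last row cannot be saved.

**Theorem 3.** *For every $m\ge3$ and $0<v<1/2$ there is $C=C(m,v)$ such that, for all $t\ge2$ and $k\ge e^{Ct}$, some game has $v_C=v$ and $v_M\le C\,t^{1-1/m}\,m^{1-t}$.*

Finally, we turn to two teams.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $m\ge3$ and $t\ge2$,*
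$$m^{-t}\big(1+\sqrt{m/t}\big)^{ct}\ \le\ \Delta(t,m)\ \le\ m^{-t}\big(1+\sqrt{m/t}\big)^{Ct}.$$
*In particular, $\Delta(t,m)=m^{-t}e^{\Theta(\sqrt{mt})}$ for $3\le m\le t$. Moreover, for fixed $t$ and $m\to\infty$, $\Delta(t,m)=\Theta((\ln m)^{1-t})$.*

The lower bound on $\Delta$ rests on a trade-off. If one team guarantees very little, the other has a joint action that fails against only a few replies. That team can then cover the remaining replies with a very small set of joint actions. The algorithms below play such a set much more efficiently than (1) does.

## 4 Algorithms to reconstruct independent strategies

Fix $0<\varepsilon\le1/10$. The proof of (1) dominates $p$ at every joint action. We give up a part of $p$ in order to dominate the rest by a larger factor.

**Lemma 1.** *If $q(x)\ge\theta p(x)$ outside a set of $p$-mass at most $\alpha$, then $U(q,y)\ge\theta(U(p,y)-\alpha)$ for all $y$. If $q$ is random and $\Pr[q(x)<\theta p(x)]\le\alpha$ for every $x$, then $\operatorname{val}(q)\ge\theta(\operatorname{val}(p)-\alpha-\varepsilon)$ with probability at least $\varepsilon$.*

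This randomness serves only to select $q$. The adversary knows the selected strategy.

Both algorithms have a pivot $I$. Every other teammate $j$ plays
$$q_j(a)=\frac{e^{f(j,a)}}{mZ_j},\qquad Z_j=\frac1m\sum_ae^{f(j,a)},$$
for scores $f$ with $\sum_af(j,a)\ge0$. Jensen's inequality gives $Z_j\ge1$. Put $\Lambda=\sum_{j\ne I}\ln Z_j\ge0$ and
$$Q(x)=m^{t-1}\prod_{j\ne I}q_j(x_j)=\exp\Big(\sum_{j\ne I}f(j,x_j)-\Lambda\Big). \tag{2}$$
If the pivot plays her marginal of $p$, then $q(x)\ge m^{1-t}Q(x)p(x)$.

### Skewed reconstruction

The input is a set $X\subseteq[m]^t$, a real number $N\ge\max\{|X|,m/2\}$, and an integer $g$ with
$$0\le g\le\frac{t-1}r,\qquad\text{where } r=\Big\lceil\frac{12N}{\varepsilon^4m}\Big\rceil.$$
The algorithm gives up the joint actions in which the pivot's action lies in a small random set $B$. Then $g$ groups of teammates each approximate the centered indicator of this event by a sum of individual scores.

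For $J\subseteq[t]$, let $\phi_J(x)\in\mathbb R^{J\times[m]}$ have entries $\mathbf 1[x_j=a]-1/m$. Let $P_J$ be the orthogonal projection onto the span of $\{\phi_J(x):x\in X\}$.

1. Draw $I\in[t]$ uniformly. Independently, draw a uniform set $B\subseteq[m]$ of size $\lceil\varepsilon m\rceil$. If $g=0$, return $f=0$.
2. Put $\beta=|B|/m$ and $\sigma(a)=\beta-\mathbf 1[a\in B]$. Let $\tilde\sigma$ be the vector equal to $\sigma$ in block $I$ and zero elsewhere.
3. Draw disjoint $r$-sets $J_1,\dots,J_g\subseteq[t]\setminus\{I\}$ uniformly. Put $K_l=J_l\cup\{I\}$ and $z_l=P_{K_l}\tilde\sigma$.
4. Put $w(j,a)=z_l(j,a)$ for $j\in J_l$, and $w(j,a)=0$ if $j$ is in no group.
5. Let $\ell(j,a)$ be the average of the diagonal entry $P_J((j,a),(j,a))$ over all $(r+1)$-sets $J\ni j$. Return $f=w+\eta\ell$, where $\eta=g/(\varepsilon^2t)$.

The diagonal entries are leverage scores. Bounding them on uniformly sampled subsets is an idea from matrix approximation (Cohen et al. 2015). Here the term $\eta\ell$ compensates the joint actions on which the approximation is poor.

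**Lemma 2.** *Skewed reconstruction satisfies:*

*(a) $\Pr[x_I\notin B\text{ and }Q(x)<e^{\varepsilon g/4}]\le2\varepsilon$ for every $x\in X$;*

*(b) $\Pr[Q(x)<e^{-g/\varepsilon}]\le2\varepsilon$ for every $x\in[m]^t$.*

**Lemma 3.** *Let $1\le|X|\le N$ and $\theta_N=\frac12\big(\frac1m+\frac{\varepsilon^5}{56N}\big)^{t-1}$. With $I,B$ as in step 1, there are random strategies $(q_j)_{j\ne I}$ such that every $x\in X$ satisfies*
$$\Pr\Big[x_I\notin B\text{ and }\prod_{j\ne I}q_j(x_j)<\theta_N\Big]\le2\varepsilon.$$

We obtain a small set $X$ by the sampling method of Althöfer (1994) and Lipton and Young (1994), which Hansen et al. (2008) applied to minmax values. When $\ln k$ is much smaller than $m$, sampling and the argument for (1) already give Theorem 2. The new algorithms are needed when the sample uses every action of every teammate.

### Symmetric reconstruction

This algorithm gives up about half of $p$, and it exploits the fact that most joint actions have small probability. The input is $p$, an integer $R\ge1$ and a real $u\ge1$ with
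$$uR\le T:=\varepsilon^3(t-1)/24.$$

1. Let player 1 be the pivot, playing $p_1$. Sort the support of $p$ by decreasing $\pi(x)=p(x)/p_1(x_1)$.
2. Cut the sorted list into consecutive classes $Y_1,Y_2,\dots$ of size $\lfloor m/2\rfloor$. The last nonempty class may be smaller, and later classes are empty.
3. For $i\le R$, put $H_{i,j}=\{x_j:x\in Y_i\}$ and $\lambda_i=(2u+\ln(R/i))/\varepsilon$.
4. Draw independent standard Gaussians $\xi_1,\dots,\xi_R$ and return
$$f(j,a)=\frac2{t-1}\sum_{i\le R}\xi_i\lambda_i\Big(\mathbf 1[a\in H_{i,j}]-\frac{|H_{i,j}|}m\Big).$$

**Lemma 4.** *For every $x$, symmetric reconstruction gives $q(x)\ge\frac R4e^{-u}m^{1-t}p(x)$ with probability at least $1/2-2\varepsilon$. If the support of $p$ has size at most $Rm/3$, then $e^{-u}$ can be replaced by $e^{u}$.*

## 5 Conclusions

The worst-case loss from independent play changes at the correlated values $1/m$ and $1/2$. For two teams with $m\ge3$, one team always has correlated value above the first threshold, and this separates the case $m\ge3$ from the case $m=2$.

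We have not optimized the constants, some of which are raised to the power $n-2$. The best exponent $\gamma$ for values in $(1/m,1/2]$ remains open, as does the leading constant in Theorem 4.

# Appendices

The constants $c\in(0,1]$ and $C\ge1$ may change from line to line. They depend only on the parameters allowed by the statement being proved.

## A Proofs of the Lemmas

**Proof of Lemma 1.** Let $G=\{x:q(x)\ge\theta p(x)\}$. Since $0\le U\le1$,
$$U(q,y)\ge\theta\sum_{x\in G}p(x)U(x,y)\ge\theta\big(U(p,y)-p(G^c)\big).$$
For the second claim we may assume $\alpha+\varepsilon\le1$. We have $\mathbb E\,p(G^c)\le\alpha$, so Markov's inequality gives $\Pr[p(G^c)>\alpha+\varepsilon]\le\alpha/(\alpha+\varepsilon)\le1-\varepsilon$. ∎

**Proof of Lemma 2.** If $g=0$, then $Q=1$ and both claims hold. Assume $g\ge1$. Since $r\ge6/\varepsilon^4$, we have $\eta\le1/(\varepsilon^2r)\le\varepsilon^2/6$.

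*Moments of $\sigma$.* We claim that every $h\in\mathbb R^m$ satisfies
$$\mathbb E\,e^{\langle\sigma,h\rangle}\le e^{\|h\|^2/4},\qquad\mathbb E\langle\sigma,h\rangle^2\le\|h\|^2. \tag{3}$$
Suppose first that all entries of $h$ have the same sign. Then $e^{\langle\sigma,h\rangle}$ is a positive constant times $\prod_a(1+c_a\mathbf 1[a\in B])$ or $\prod_a(1+c_a\mathbf 1[a\notin B])$, with all $c_a\ge0$. For every $S\subseteq[m]$,
$$\Pr[S\subseteq B]\le\beta^{|S|},\qquad\Pr[S\cap B=\emptyset]\le(1-\beta)^{|S|}.$$
Expanding the product therefore bounds the expectation by its value for independent indicators. By Hoeffding's lemma, that value is at most $e^{\|h\|^2/8}$.

For general $h$, split it into its positive and negative parts and apply Cauchy–Schwarz. This gives the first inequality in (3). The second follows by scaling $h$ toward zero, since $\mathbb E\sigma=0$.

*The projections.* Every vector $z$ in the range of $P_J$ sums to zero in each block. Hence $\sum_af(j,a)\ge0$, as required, and
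$$\langle z,\phi_J(x)\rangle=\sum_{j\in J}z(j,x_j)\quad\text{for every }x\in[m]^t. \tag{4}$$
The diagonal entries of $P_J$ lie in $[0,1]$ and sum to at most $N$. Therefore $0\le\ell\le1$ and $\sum_{j,a}\ell(j,a)\le tN/(r+1)$.

For $b\in K_l\times[m]$, the entry $z_l(b)$ is a linear form in $\sigma$. Its coefficient vector has squared norm $V_l(b)=\sum_aP_{K_l}(b,(I,a))^2$. Since $P_{K_l}$ is symmetric and idempotent,
$$V_l(b)\le P_{K_l}(b,b)\le1,\qquad\sum_bV_l(b)=\sum_aP_{K_l}((I,a),(I,a)). \tag{5}$$
Given $K_l$, the pivot is uniform in $K_l$. Hence $\mathbb E\sum_bV_l(b)\le N/(r+1)$.

*The normalization.* Condition on $I$ and the groups. For $j\in J_l$, (3) and the inequality $e^z-1\le2z$ on $[0,1]$ give
$$\mathbb E_B\ln Z_j\le\mathbb E_BZ_j-1\le\frac2m\sum_a\Big(\frac{V_l(j,a)}4+\eta\,\ell(j,a)\Big).$$
For $j$ in no group, the same holds without the term $V_l$. Summing and removing the conditioning,
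$$\mathbb E\Lambda\le\frac2m\Big(\frac{gN}{4r}+\frac{gN}{\varepsilon^2r}\Big)\le\frac{3gN}{\varepsilon^2mr}\le\frac{\varepsilon^2g}4.$$
Since $\Lambda\ge0$, it follows that
$$\Pr[\Lambda>\varepsilon g/4]\le\varepsilon. \tag{6}$$

*The score of a joint action.* Fix $x\in[m]^t$ and put
$$W=\sum_{j\ne I}w(j,x_j),\qquad F=\sum_lz_l(I,x_I),\qquad\bar\ell=\frac1t\sum_j\ell(j,x_j).$$
By (4) and the symmetry of the projections,
$$W=\sum_l\big\langle\tilde\sigma,P_{K_l}\phi_{K_l}(x)\big\rangle-F. \tag{7}$$
Given $I$, the set $K_l$ is a uniform $(r+1)$-set containing $I$. So (3) and (5) give $\mathbb E\,z_l(I,x_I)^2\le\bar\ell$. By Cauchy–Schwarz, $\mathbb EF^2\le g^2\bar\ell$.

*Part (a).* For $x\in X$, the projection fixes $\phi_{K_l}(x)$. As $\sum_a\sigma(a)=0$, (7) becomes $W=g\sigma(x_I)-F$. Except with probability $\varepsilon$,
$$F\le g\sqrt{\bar\ell/\varepsilon}\le\frac{\varepsilon g}4+\frac{g\bar\ell}{\varepsilon^2}.$$
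On the other hand, we always have
$$\eta\sum_{j\ne I}\ell(j,x_j)\ge\eta(t\bar\ell-1)\ge\frac{g\bar\ell}{\varepsilon^2}-\frac{\varepsilon g}4.$$
If $x_I\notin B$, then $\sigma(x_I)=\beta\ge\varepsilon$. Outside two events of probability at most $\varepsilon$ each, (2) and (6) then give $\ln Q(x)\ge\varepsilon g-3\varepsilon g/4=\varepsilon g/4$.

*Part (b).* We have $\|P_{K_l}\phi_{K_l}(x)\|^2\le r+1$. Given $K_l$, the vector $\tilde\sigma$ occupies a uniformly chosen one of the $r+1$ blocks. By (3), each inner product in (7) has second moment at most 1. Hence $\mathbb EW^2\le4g^2$, and $W\ge-2g/\sqrt\varepsilon$ except with probability $\varepsilon$. Together with (6), this gives
$$\ln Q(x)\ge-\frac{2g}{\sqrt\varepsilon}-\frac{\varepsilon g}4\ge-\frac g\varepsilon$$
except with probability $2\varepsilon$. ∎

**Proof of Lemma 3.** If $N\le m/2$, let every $j\ne I$ play uniformly on $\{x_j:x\in X\}$. The product is at least $N^{1-t}$ on $X$, and $1/N\ge1/m+1/(2N)$.

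Otherwise $r\le14N/(\varepsilon^4m)$. Apply Lemma 2(a) with $g=\lfloor(t-1)/r\rfloor$, and note that
$$e^{\varepsilon g/4}\ge\tfrac12e^{\varepsilon(t-1)/(4r)}\ge\tfrac12\Big(1+\frac{\varepsilon^5m}{56N}\Big)^{t-1}.\qquad∎$$

**Proof of Lemma 4.** We have $\pi\le1$, $\sum_x\pi(x)\le m$ and $\lfloor m/2\rfloor\ge m/3$. So for $i\ge2$ every $x\in Y_i$ has $\pi(x)\le3/(i-1)$. It follows that $\pi(x)\le4/i$ on $Y_i$ for every $i$.

Since $\sum_{i\le R}\ln^2(R/i)\le\int_0^R\ln^2(R/z)\,dz=2R$, we have $\sum_i\lambda_i^2\le12u^2R/\varepsilon^2$. Each $f(j,a)$ is a centered Gaussian of variance at most $4\sum_i\lambda_i^2/(t-1)^2$. Thus
$$\mathbb E\Lambda\le\sum_{j\ge2}\ln\mathbb EZ_j\le\frac{2\sum_i\lambda_i^2}{t-1}\le\varepsilon u,$$
and $\Lambda\le u$ except with probability $\varepsilon$.

Let $x\in Y_i$. The sum $W=\sum_{j\ge2}f(j,x_j)$ is a centered Gaussian, and
$$\frac{q(x)}{p(x)}=\frac{m^{1-t}e^{W-\Lambda}}{\pi(x)}\ge\frac i4\,m^{1-t}e^{W-\Lambda}.$$

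If $i\le R$, the coefficient of $\xi_i$ in $W$ is at least $\lambda_i$, because $x_j\in H_{i,j}$ and $|H_{i,j}|\le m/2$. Hence $W\ge\varepsilon\lambda_i=2u+\ln(R/i)$ with probability at least $1/2-\varepsilon$. This gives the bound with $e^u$.

If $i>R$, then $W\ge0$ with probability at least $1/2$, which gives the bound with $e^{-u}$. This case does not occur when the support has size at most $Rm/3$. ∎

Our constructions need one more lemma. Consider a list $x^1,\dots,x^N\in[m]^t$, with repetitions allowed. For a product strategy $q$, let $q_{(j)}$ be the $j$-th largest of $q(x^1),\dots,q(x^N)$. Define the *tail* of the list by
$$\tau_s=\max_q\sum_{j>s}q_{(j)}.$$

**Lemma 5.** *Let $1\le s\le N$.*

*(a) If $N\le m$, some list of $N$ distinct joint actions has $\tau_s\le s^{1-t}$.*

*(b) For every $N$, some list of length $N$ has $\tau_s\le67\,(N^2/s)\,4^{mt/s}\,m^{-t}$.*

*Proof.* (a) Take $x^l=(l,\dots,l)$. The AM–GM inequality gives $\sum_lq(x^l)^{1/t}\le1$, so $q_{(j)}\le j^{-t}$. Now sum over $j>s$.

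(b) We use Theorem I.3 of Agrawal (2020): if $\mu$ is the empirical distribution of $j$ independent samples from a distribution $\nu$ on $m$ symbols, then
$$\mathbb E\,e^{\lambda\,\mathrm{KL}(\mu\|\nu)}\le(1-\lambda/j)^{-(m-1)}\quad\text{for }0\le\lambda<j.$$

Draw the $x^l$ independently and uniformly, and let $\nu$ be uniform on $[m]$. For a $j$-set $S\subseteq[N]$, let $\mu_i$ be the empirical distribution of $(x_i^l)_{l\in S}$. Put $L_S=\exp\big(j\sum_i\mathrm{KL}(\mu_i\|\nu)\big)$. The empirical distribution maximizes the likelihood, so every product strategy satisfies
$$\prod_{l\in S}q(x^l)\le m^{-tj}L_S.$$

Taking $\lambda=j/2$ gives $\mathbb EL_S^{1/2}\le2^{mt}$. There are at most $(eN/j)^j$ sets of size $j$. By Markov's inequality, the probability that one of them has $L_S^{1/2}>2^{mt}(3eN/j)^j$ is at most $3^{-j}$. These probabilities sum to less than 1. Hence some list satisfies, for all $q$ and $j$,
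$$q_{(j)}\le m^{-t}\,4^{mt/j}(3eN/j)^2.$$
Sum over $j>s$ and use $9e^2<67$. ∎

## B Proofs of the Theorems

**Proof of Theorem 1.** If $\ln k<2/\delta$, the constant game $U=v$ works with $C\ge2/\delta$. Otherwise put
$$s=\min\{tm,\lfloor(\delta\ln k)/2\rfloor\}\ge1,\qquad N=\lceil s/\delta\rceil\le2s/\delta\le\ln k.$$
Take a list from Lemma 5, using part (a) if $N\le m$ and part (b) otherwise. The adversary chooses an $s$-set $S\subseteq[N]$. There are at most $2^N\le k$ choices, and we duplicate actions to obtain exactly $k$. The team receives 1 if it plays $x^l$ for some $l\notin S$, and 0 otherwise.

*Correlated value.* Playing a uniform entry of the list guarantees $1-s/N\ge1-\delta$.

*Team-maxmin value.* Against a product strategy, the adversary can choose the $s$ likeliest entries. Thus $v_M\le\tau_s$.

If $N\le m$, then $s<tm$, so $s\ge(\delta\ln k)/4$ and $\tau_s\le(C/\ln k)^{t-1}$.

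If $N>m$, then $m/s\le2/\delta$. Since $s/m\le D$, we get
$$\tau_s\le CD\,m^{1-t}\big(4^{m/s}\big)^{t-1}.$$
For $s=tm$, the last factor is at most 4. Otherwise $s\ge(\delta\ln k)/4$, and convexity on $[0,2/\delta]$ gives $4^{m/s}\le1+Cm/\ln k$.

In all cases $v_M\le CD(1/m+C/\ln k)^{t-1}$. Finally, multiply the payoffs by $v/v_C\le1$, which leaves PoU unchanged. ∎

**Proof of Theorem 2.** The first inequality holds because $v_C\le1$. Put $\varepsilon=\delta/10$ and let $p$ be an optimal correlated strategy. Let $\hat p$ be the empirical distribution of $N_0=\lceil\ln(2k)/(2\varepsilon^2)\rceil$ independent samples from $p$. By Hoeffding's inequality and a union bound, $\operatorname{val}(\hat p)\ge v_C-\varepsilon$ with probability at least $1/2$. Assume that this event occurs.

*Step 1: improving the base.* Apply Lemma 3 to the support of $\hat p$ with $N=N_0$, and let the pivot play her marginal of $\hat p$. Since $\Pr[x_I\in B]\le1/m+\varepsilon$, every $x$ satisfies
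$$\Pr[q(x)<\theta_{N_0}\hat p(x)]\le1/m+3\varepsilon.$$
By Lemma 1, with probability at least $\varepsilon$,
$$\operatorname{val}(q)\ge\theta_{N_0}(\delta-5\varepsilon)\ge c\Big(\frac1m+\frac c{\ln k}\Big)^{t-1}. \tag{8}$$

*Step 2: a gain independent of $k$.* We find a product strategy with
$$\operatorname{val}(q)\ge c\,t^{c}\,m^{1-t}. \tag{9}$$
Put
$$N=m\sqrt t,\qquad X=\{x:p(x)\ge1/N\},\qquad g=\lfloor(\varepsilon\ln t)/4\rfloor.$$
Then $r=\lceil12\sqrt t/\varepsilon^4\rceil$, so $gr\le t-1$ once $t$ exceeds a constant depending on $\varepsilon$. For smaller $t$, (9) follows from (1).

Run skewed reconstruction, and let the pivot play the average of $p_I$ and the uniform distribution. For $x\in X$, Lemma 2(a) gives, except with probability $1/m+3\varepsilon$,
$$q(x)\ge\tfrac12e^{\varepsilon g/4}m^{1-t}p(x)\ge\tfrac14t^{\varepsilon^2/16}m^{1-t}p(x).$$
For $x\notin X$, Lemma 2(b) gives, except with probability $2\varepsilon$,
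$$q(x)\ge\tfrac12t^{-1/4}m^{-t}\ge\tfrac12t^{1/4}m^{1-t}p(x).$$
Lemma 1 now yields (9).

*Step 3: combining the bounds.* If $\ln k\le m$, then $D\le2$, and (8) proves both claims of the theorem. From now on assume $\ln k>m$. The better of (8) and (9) is at least their geometric mean. Since $t\ge D$ and $\sqrt{1+z}\ge1+z/3$ on $[0,1]$, this proves the claim with $\gamma=c$.

*Step 4: values at least $1/2+\delta$.* Put $R_0=\lceil3N_0/m\rceil$, so that $D/2\le R_0\le C(\ln k)/m$.

Suppose $R_0\le T$. Apply Lemma 4 to $\hat p$ with $R=R_0$ and $u=T/R_0$. Lemma 1 gives
$$\operatorname{val}(q)\ge\frac{R_0}4e^um^{1-t}(\delta-4\varepsilon).$$
This suffices, because $u\ge c(t-1)m/\ln k$ and hence $e^u\ge(1+cm/\ln k)^{t-1}$.

Suppose $R_0>T$. Then $tm/\ln k\le C$, so it suffices to guarantee $c\,t\,m^{1-t}$. If $T\ge1$, this follows from Lemmas 4 and 1 with $u=1$ and $R=\lfloor T\rfloor$. If $T<1$, then $t\le C$ and (1) suffices.

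*Running time.* Linear programming finds $p$. Skewed reconstruction computes at most $2^t\le m^t$ projections, so all steps take time polynomial in the size of the payoff table. It is enough to compute each $q_j(a)$ within a factor $1\pm1/(2t)$, which changes only $c$. Each construction above succeeds with probability at least $\varepsilon/2$, and $\operatorname{val}(q)$ can be evaluated directly. We repeat each one $O(1/\varepsilon)$ times and keep the best result. ∎

**Proof of Theorem 3.** Choose an integer $h$ with $(1-1/h)/2\ge v$. For every $a\in[m]$, Lemma 5(b) gives a list $\mathcal L_a$ of length $ht$ in $([m]\setminus\{a\})^t$. For product strategies on this smaller alphabet, its tail satisfies $\tau_t\le C\,t\,(m-1)^{-t}$.

An action of the adversary selects, for each $a$, one of two options:

- declare $(a,\dots,a)$ winning;
- delete $t$ entries of $\mathcal L_a$ and declare the remaining entries winning.

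The team receives 1 on winning joint actions and 0 elsewhere. There are at most $(1+2^{ht})^m\le e^{Ct}$ adversary actions, which we duplicate to obtain $k$.

*Correlated value.* Draw $a$ uniformly. Then use a fair coin to play either $(a,\dots,a)$ or a uniform entry of $\mathcal L_a$. This guarantees $(1-1/h)/2\ge v$.

*Team-maxmin value.* Fix a product strategy $q$ and a symbol $a$. If $q(a,\dots,a)\le t^{1-1/m}m^{-t}$, the adversary takes the first option.

Otherwise put $\rho=\prod_j(1-q_j(a))$. The function $z(1-z)^{m-1}$ on $[0,1]$ is maximized at $z=1/m$, so
$$q(a,\dots,a)\,\rho^{m-1}\le m^{-t}(1-1/m)^{t(m-1)}.$$
Hence $\rho\le t^{-1/m}(1-1/m)^t$. If $\rho>0$, conditioning on all teammates avoiding $a$ leaves a product strategy. The adversary takes the second option and deletes the $t$ likeliest entries. The remaining entries have total probability at most $\rho\,\tau_t\le Ct^{1-1/m}m^{-t}$.

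Summing over $a$ gives $v_M\le Ct^{1-1/m}m^{1-t}$. Finally, scale the payoffs down so that $v_C=v$. ∎

**Proof of Theorem 4.** Put $\psi=t\ln(1+\sqrt{m/t})$, and note that $\psi\le\sqrt{mt}$.

*Lower bound.* Fix a two-team game and put $K=m^t(v_1+v_2)$. The two correlated values sum to 1 by the minimax theorem. Together with (1), this gives $3\le m\le K\le m^t$. By symmetry, assume that the first team has a correlated strategy $p$ with $\operatorname{val}(p)\ge1/2$. We show that
$$v_1\ge c\Big(\frac1m+\frac c{\ln K}\Big)^{t-1}. \tag{10}$$

Uniform play guarantees the second team at most $v_2$. So some joint action $x^0$ of the first team satisfies $\sum_y(1-U(x^0,y))\le K$. Therefore the set
$$Y=\{y:U(x^0,y)<1/2\}$$
has at most $2K$ elements. Let $\kappa(x)$ be the fraction of coordinates in which $x$ agrees with $x^0$.

*Case 1: $m=3$ and $\mathbb E_p\kappa\le1/40$.* Let teammate $j$ play $x_j^0$ with probability $1/5$ and each other action with probability $2/5$. Outside a set of $p$-mass at most $1/4$ we have $\kappa(x)\le1/10$, and hence
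$$q(x)\ge\big(0.4\cdot2^{-1/10}\big)^t\ge0.37^t\,p(x).$$
Lemma 1 gives $v_1\ge0.37^t/4$. Since $\ln K>1$, this implies (10).

*Case 2: $m\ge4$ or $\mathbb E_p\kappa>1/40$.* Put $\varepsilon=1/1600$. Apply Hoeffding's inequality to the $|Y|+1$ functions $U(\cdot,y)$, $y\in Y$, and $\kappa$. It shows that some empirical distribution $\hat p$ of $O(\ln K)$ samples from $p$ satisfies
$$U(\hat p,y)\ge\tfrac12-\varepsilon\quad(y\in Y),\qquad\mathbb E_{\hat p}\kappa\ge\mathbb E_p\kappa-\varepsilon.$$
Apply Lemma 3 to $X=\operatorname{supp}\hat p\cup\{x^0\}$ with $N=|X|=O(\ln K)$. Let the pivot play her marginal of the equal mixture of $\hat p$ and $x^0$.

Call $x\in X$ *exceptional* if $x_I\notin B$ and $\prod_{j\ne I}q_j(x_j)<\theta_N$. Put
$$\rho=\hat p\{x\text{ exceptional}\}+\mathbf 1[x^0\text{ exceptional}],\qquad\zeta=\hat p\{x:x_I\in B\}.$$
Lemma 3 gives $\mathbb E\rho\le4\varepsilon$. The event $\mathcal E=\{x_I^0\notin B\}$ has probability at least $1/2$, so $\mathbb E[\rho\mid\mathcal E]\le8\varepsilon$.

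Given $\mathcal E$, the pivot is still uniform, and $B$ is a uniform subset of $[m]\setminus\{x_I^0\}$ of its prescribed size. Therefore
$$\mathbb E[\zeta\mid\mathcal E]=\frac{\lceil\varepsilon m\rceil}{m-1}\big(1-\mathbb E_{\hat p}\kappa\big)\le\frac12-\frac1{80}+\varepsilon.$$
Indeed, the first factor is at most $1/3$ for $m\ge4$. For $m=3$ it equals $1/2$, and we use the assumption on $\kappa$.

Fix an outcome in $\mathcal E$ with $\zeta+\rho\le1/2-1/80+9\varepsilon$. Then $\rho<1$, so $x^0$ is not exceptional and $q(x^0)\ge\theta_N/2$. This gives $U(q,y)\ge\theta_N/4$ for $y\notin Y$.

Moreover, $q\ge(\theta_N/2)\hat p$ outside a set of $\hat p$-mass at most $\zeta+\rho$. For $y\in Y$, Lemma 1 gives
$$U(q,y)\ge\frac{\theta_N}2\Big(\frac1{80}-10\varepsilon\Big)=\frac{\theta_N}{320}.$$
This proves (10).

We now solve (10) for $K$. If $\ln K\ge\sqrt{mt}$, then $\ln K\ge\psi$. Otherwise (10) gives
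$$K\ge c\big(1+c\sqrt{m/t}\big)^{t-1}\ge c\,e^{c\psi/2},$$
where we used $\ln(1+cz)\ge c\ln(1+z)$. Since $\ln K>1$, it follows that $(1+\ln(1/c))\ln K\ge c\psi/2$. In both cases $\ln K=\Omega(\psi)$, as required.

For fixed $t$, substituting $\ln K\le t\ln m$ in (10) gives $\Delta(t,m)=\Omega((\ln m)^{1-t})$.

*Upper bound.* We follow the plan of Schulman and Vazirani, in which a team loses when it plays outside a small core of joint actions. Our core comes from Lemma 5.

Let $s\ge1$. There is a $16^s\times16^s$ binary matrix $M$ in which every $s$ rows have a common zero column and every $s$ columns have a common all-one row. This is the argument of Erdős (1963): a uniformly random matrix fails with probability at most
$$2\cdot16^{s^2}(1-2^{-s})^{16^s}\le2\exp(s^2\ln16-8^s)<1.$$

Let $X$ consist of $16^s$ distinct joint actions, and index the rows and columns of $M$ by $X$. Define
$$U(x,y)=\begin{cases}M(x,y)&x\in X,\ y\in X,\\1&x\in X,\ y\notin X,\\0&x\notin X.\end{cases}$$
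Against a product strategy of either team, the other team has a reply in $X$ that beats the $s$ likeliest elements of $X$ and everything outside $X$. Hence
$$\Delta(t,m)\le2\tau_s(X). \tag{11}$$

For $m\ge16$, take $s=\lfloor\log_{16}m\rfloor$ and use Lemma 5(a). This gives $\Delta(t,m)\le2s^{1-t}$, which completes the claim for fixed $t$.

For arbitrary $m\ge2$, take $s=\lceil\sqrt{mt}\rceil$ and a list of length $s16^s$ from Lemma 5(b). Its tail satisfies $\tau_s\le m^{-t}e^{C\sqrt{mt}}$. If $\tau_s\ge1$, then trivially $\Delta(t,m)\le\tau_s$. Otherwise no joint action occurs more than $s$ times, as pure strategies show. The list then contains $16^s$ distinct joint actions, and deleting the other entries does not increase the tail. So (11) applies. In both cases,
$$\Delta(t,m)\le m^{-t}e^{C\sqrt{mt}}.$$

For $m\le t$ we have $\sqrt{mt}\le2\psi$, and we are done. For $m>t$, duplicating actions gives $\Delta(t,m)\le\Delta(t,t)\le t^{-t}e^{Ct}$. Thus $m^t\Delta(t,m)\le(e^Cm/t)^t\le e^{O(\psi)}$. ∎
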